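# Worst-Case Local Rate of the Inexact Averaged Projection Algorithm for Semi-Algebraic Multiple-Set Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how the number of sets affects the inexact averaged projection algorithm. Consider a consistent split feasibility problem with $t$ closed sets in $\mathbb R^n$ and $r$ closed sets in $\mathbb R^m$, all described by polynomials of degree at most $d\ge2$. We show that sequences started near a solution approach their limits at a rate $O(k^{-1/R})$, with an explicit $R$ that stays bounded as $t$ and $r$ grow. For $m,n\ge10$, the worst-case value of $R$ is $d^{\Theta(N)}$, where $N=n\min\{t,n\}+m\min\{r,m,n\}$, and the lower bound holds for prox-regular sets. If each set is given by inequalities satisfying a constraint qualification, one can take $R=(3d)^{2n+1}$. For inconsistent problems, no bound independent of the number of sets exists.

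**Keywords** multiple-set split feasibility problem; averaged projections; Łojasiewicz exponent; convergence rate

**MR(2020) Subject Classification** 90C26; 65K10; 14P10; 49J52

## 1. Introduction

Given a matrix $A\in\mathbb R^{m\times n}$ and nonempty closed sets $C_1,\dots,C_t\subset\mathbb R^n$ and $Q_1,\dots,Q_r\subset\mathbb R^m$, where $t,r\ge1$, the multiple-set split feasibility problem (MSFP) asks for a point

$$x\in\bigcap_{i=1}^tC_i\quad\text{with}\quad Ax\in\bigcap_{j=1}^rQ_j. \tag{1.1}$$

The convex model is due to Censor et al. [1, 2]. We write $S$ for the solution set and call the problem consistent if $S\ne\emptyset$. Extending a result of Attouch et al. [3], Guo and Zhu [4] proved that an inexact averaged projection algorithm converges locally when the sets are semi-algebraic and prox-regular. Other methods for nonconvex split feasibility are studied in [5].

Averaged projections converge linearly when prox-regular sets meet transversally [6]. Without transversality, the Kurdyka-Łojasiewicz (KL) method gives rates $\|x^k-x^\infty\|=O(k^{-1/R})$ with an unspecified $R$; see [7, 8]. Since the feature of (1.1) is that it has many sets, we ask: *for fixed dimensions and degree, how much can additional sets increase $R$?*

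For sets given by convex polynomials, Borwein et al. [9] obtained an error bound and a rate for cyclic projections with $R=d^{O(n)}$, whatever the number of sets. For convex functions, Hölder error bounds are equivalent to KL inequalities [10], so this also covers averaged projections. Basu and Mohammad-Nezhad [11] proved nonconvex error bounds whose exponent does not depend on the number of polynomials. In the nonconvex case, however, an error bound does not control $R$ (Remark 4.4). The effective gradient inequalities in [12, 13] concern polynomials and their maxima, whereas the objective associated with (1.1) is a sum of $t+r$ semi-algebraic functions, whose algebraic degree can be exponential in $t+r$.

We show that the worst-case exponent $R^*$ for consistent problems with prox-regular sets of degree at most $d$ satisfies

$$d^{N/32}\le R^*\le d^{8N},\qquad N:=n\min\{t,n\}+m\min\{r,m,n\}, \tag{1.2}$$

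whenever $d\ge2$ and $m,n\ge10$. Thus the exponent grows exponentially with the number of sets until that number is comparable to the dimension, and then it saturates. For $m=n$ the saturation level is $d^{\Theta(n^2)}$, in contrast with $d^{O(n)}$ in the convex case. The upper bound needs no prox-regularity. All results are local and concern the exponent; multiplicative constants and neighborhoods depend on the instance.

The upper bound uses Carathéodory's theorem to discard most of the sets at each point, and then treats the resulting weights as new variables. Multipliers were treated as variables by Li et al. [13], and our study of the least gradient on a level set follows D'Acunto and Kurdyka [12]. The lower bound starts from the chains of powers familiar from effective algebra [14, 15]. Its new feature is that all the sets store their intermediate powers in the same coordinates, at a scale too small for them to interfere.

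Section 2 collects the tools. Section 3 proves the upper bounds, and Section 4 gives the examples and derives (1.2).

## 2. Preliminaries

We write $B(x,\delta)$ for an open ball, $\operatorname{dist}(x,D)$ for the distance from $x$ to $D$, and $P_D(x)$ for the set of nearest points. Throughout, $d\ge2$ is an integer.

**Definition 2.1** *A set $D$ has degree at most $d$ if there is a finite family $\mathcal P$ of real polynomials of degree at most $d$ such that membership of $y$ in $D$ is determined by the signs of $p(y)$, $p\in\mathcal P$. It is basic of degree at most $d$ if, for such a family, $D=\{y:p(y)\le0,\ p\in\mathcal P\}$.*

The size of $\mathcal P$ is not restricted.

**Definition 2.2** *A vector $v$ is a proximal normal to $D$ at $z\in D$ if, for some $\kappa\ge0$, we have $\langle v,z'-z\rangle\le\kappa\|z'-z\|^2$ for all $z'\in D$ near $z$. A closed set $D$ is prox-regular if all points in some neighborhood of $D$ have a unique nearest point in $D$.*

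**Lemma 2.3** ([16, Chapters 2, 3, 6, 7]) *(i) Sets defined by first-order formulas with semi-algebraic data are semi-algebraic. Semi-algebraic subsets of $\mathbb R$ are finite unions of points and intervals.*

*(ii) A semi-algebraic set-valued map with nonempty values has a semi-algebraic selection.*

*(iii) Let $E\subset\mathbb R^2$ and $\zeta:E\to\mathbb R^\nu$ be semi-algebraic. Each slice $E_\mu=\{\tau:(\mu,\tau)\in E\}$ splits into points and open intervals on which all coordinates of $\zeta(\mu,\cdot)$ are $C^1$ and monotone, and the number of pieces is bounded independently of $\mu$.*

**Lemma 2.4** (Bézout inequality [17]) *Let $V\subset\mathbb C^s$ be defined by $k$ equations of degrees at most $d_1,\dots,d_k$, where $d_i\ge1$. Then the degrees of the irreducible components of the Zariski closure of any coordinate projection of $V$ add up to at most $d_1\cdots d_k$.*

**Lemma 2.5** ([12]) *Let $H$ be a polynomial on $\mathbb R^\nu$ of degree at most $e$, where $e\ge2$, and let $H(\bar z)=0$. Then $\|\nabla H\|\ge c|H|^{1-1/R}$ near $\bar z$ for some $c>0$, with $R=e(3e-3)^{\nu-1}$.*

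The next two facts follow from classical theorems.

**Lemma 2.6** *Let $\Pi(\tau,\sigma)$ be a nonzero polynomial of degree at most $J$. There are $c,C,\tau_1>0$ such that, if $0<\tau<\tau_1$ and $\Pi(\tau,\sigma)=0$, then*

$$|\sigma|\le C\tau^2\quad\text{or}\quad|\sigma|\ge c\,\tau^{2-1/J}.$$

**Proof** For small $\tau>0$ the polynomial $\Pi(\tau,\cdot)$ is nonzero. By the Newton-Puiseux theorem [18], its nonzero roots lie on finitely many branches, each asymptotic to a nonzero multiple of $\tau^\theta$ with $\theta$ a rational number of denominator at most $J$. If $\theta<2$, then $\theta\le2-1/J$. □

**Lemma 2.7** (Carathéodory) *Let $\omega_i$ be finitely many vectors in a space of dimension $s$, and let $\mu_i\ge0$. There are $\lambda_i\ge0$, at most $s$ of them nonzero, with $\sum\lambda_i\omega_i=\sum\mu_i\omega_i$ and $\sum\lambda_i\le\sum\mu_i$.*

**Proof** If more than $s$ coefficients are positive, take a nontrivial relation $\sum\gamma_i\omega_i=0$ supported on their indices, with $\sum\gamma_i\ge0$. Some $\gamma_i$ is positive. Subtract from $(\mu_i)$ the largest multiple of $(\gamma_i)$ that preserves nonnegativity. This shrinks the support without increasing the sum, and we repeat. □

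## 3. Upper bounds on the rate exponent for MSFP (1.1)

Put $(D_i,A_i):=(C_i,I)$ for $i\le t$ and $(D_{t+j},A_{t+j}):=(Q_j,A)$ for $j\le r$. Then $S$ is the zero set of

$$f(x):=\frac12\sum_{i=1}^{t+r}\operatorname{dist}^2(A_ix,D_i).$$

We also use the residual $\rho(x):=\sqrt{2f(x)}$ and the set

$$\mathcal G(x):=\Big\{\sum_{i=1}^{t+r}A_i^T(A_ix-y_i):\ y_i\in P_{D_i}(A_ix)\Big\}.$$

For prox-regular sets, $\mathcal G(x)=\{\nabla f(x)\}$ near $S$ [4].

We begin with two lemmas, which give an effective gradient inequality on a real algebraic set with arbitrary singularities.

**Lemma 3.1** *Let $G$ be a polynomial on $\mathbb R^\nu$ of degree at most $2d$, and let $B$ be the closed ball of radius $\varrho>0$ about the origin. For $\tau\in G(B)$ put*

$$\sigma_G(\tau):=\min\{\|\nabla G(z)\|^2:z\in B,\ G(z)=\tau\}.$$

*Then a nonzero real polynomial of degree at most $J:=16d(4d-2)^{\nu+1}$ vanishes on the graph of $\sigma_G$.*

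**Proof** Let $W:=\sum_l(\partial_lG)^2$. Regard $G$ and $W$ as functions on the sphere $\{(z,s):\|z\|^2+s^2=\varrho^2\}$, which projects onto $B$. At a point attaining $\sigma_G(\tau)$, their differentials along the sphere are linearly dependent. Otherwise $W$ could be decreased with $G$ fixed. Hence $(\tau,\sigma_G(\tau))$ belongs to the projection onto the $(\tau,\sigma)$-plane of the complex algebraic set

$$\begin{gathered}
\eta_1\nabla G(z)+\eta_2\nabla W(z)=\eta_3z,\qquad \eta_3s=0,\qquad \eta_1^2+\eta_2^2=1,\\
\textstyle\sum_lz_l^2+s^2=\varrho^2,\qquad \tau=G(z),\qquad\sigma=W(z).
\end{gathered}$$

This projection is constructible, and it consists of critical values of $(G,W)$ on a smooth complex quadric. By Sard's theorem its Zariski closure is a finite union of curves and points.

The product of the degree bounds of the equations is $(4d-2)^\nu\cdot2^3\cdot2d\cdot(4d-2)=J$. By Lemma 2.4, a nonzero complex polynomial of degree at most $J$ vanishes on the projection. Its real or imaginary part has the required property. □

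**Lemma 3.2** *Let $H$ and $F\ge0$ be polynomials on $\mathbb R^\nu$ of degree at most $2d$, let $Z:=F^{-1}(0)$, and let $\Omega\subset\mathbb R^\nu$ be a ball. There are $c_0,\tau_0>0$ such that*

$$\|\nabla H(z)+v\|\ge c_0H(z)^{1-1/R},\qquad R:=(4d)^{\nu+3},$$

*whenever $z\in Z\cap\Omega$, $0<H(z)<\tau_0$, and $v$ is a proximal normal to $Z$ at $z$.*

**Proof** Choose a closed ball $B$ about the origin whose interior contains $\Omega$, and put $G_\mu:=H+\mu F$.

*Step 1: penalization.* Let $z\in Z\cap\Omega$, and let $v$ and $\kappa$ be as in Definition 2.2. Let $z_\mu$ minimize

$$z'\mapsto\mu F(z')-\langle v,z'-z\rangle+(\kappa+1)\|z'-z\|^2$$

over a fixed, sufficiently small closed ball about $z$. The minimum is nonpositive. Hence every cluster point of $z_\mu$ as $\mu\to\infty$ lies in $Z$, and the proximal normal inequality forces it to equal $z$. Thus $z_\mu\to z$ and $\mu F(z_\mu)\to0$. For large $\mu$, optimality gives $\mu\nabla F(z_\mu)=v-2(\kappa+1)(z_\mu-z)$. Therefore $z_\mu\in B$ for large $\mu$, and

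$$G_\mu(z_\mu)\to H(z),\qquad\nabla G_\mu(z_\mu)\to\nabla H(z)+v. \tag{3.1}$$

*Step 2: a gap between exponents.* Let $\Pi_\mu$ be the polynomial given by Lemma 3.1 for $G_\mu$, scaled so that its coefficient vector has norm one. Choose $\mu_j\to\infty$ with $\Pi_{\mu_j}\to\Pi\ne0$, and take $c,C,\tau_1$ from Lemma 2.6.

Let $T$ be the set of all $\tau>0$ for which there are $z\in Z\cap\Omega$ and a proximal normal $v$ at $z$ with

$$H(z)=\tau,\qquad\|\nabla H(z)+v\|^2<c\,\tau^{2-1/J}.$$

If $T$ misses some interval $(0,\tau_0)$, the lemma follows because $2J\le R$. Otherwise, being semi-algebraic, $T$ contains an interval $(0,\tau_2)$ with $\tau_2\le\tau_1$. We show that this is impossible. Define

$$E_\mu:=\{\tau\in(0,\tau_2)\cap G_\mu(B):\ \sigma_{G_\mu}(\tau)\le2C\tau^2\}.$$

Fix $\tau\in(0,\tau_2)$, take a corresponding pair $(z,v)$, and put $\tau^j:=G_{\mu_j}(z_{\mu_j})$. By (3.1), $\tau^j\to\tau$, and the numbers $\sigma_{G_{\mu_j}}(\tau^j)$ have upper limit less than $c\tau^{2-1/J}$. Each of their cluster points $\sigma$ satisfies $\Pi(\tau,\sigma)=0$, so $\sigma\le C\tau^2$. Hence $\tau^j\in E_{\mu_j}$ for all large $j$. We have shown that

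$$\operatorname{dist}(\tau,E_{\mu_j})\to0\quad\text{for every }\tau\in(0,\tau_2).$$

The sets $(0,\tau_2)\setminus E_{\mu_j}$ have boundedly many components by Lemma 2.3, so their measures tend to zero. Consequently

$$\int_{E_{\mu_j}}\frac{\mathrm d\tau}{\tau}\to\infty. \tag{3.2}$$

*Step 3: a length estimate.* For $\tau\in E_\mu$, choose semi-algebraically a point $\zeta(\mu,\tau)\in B$ attaining $\sigma_{G_\mu}(\tau)$. Differentiating $G_\mu(\zeta(\mu,\tau))=\tau$ gives

$$1\le\sqrt{2C}\,\tau\,\|\partial_\tau\zeta(\mu,\tau)\|$$

at all but finitely many $\tau\in E_\mu$. Since $B$ is bounded, Lemma 2.3(iii) bounds $\int_{E_\mu}\|\partial_\tau\zeta\|\,\mathrm d\tau$ independently of $\mu$. This contradicts (3.2). □

The next lemma removes the dependence on a large number of sets.

**Lemma 3.3** *Suppose that the sets in (1.1) are closed and have degree at most $d$, and let $x^*\in S$. Put*

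$$\nu:=n+(n+1)\min\{t,n+1\}+(m+1)\min\{r,m+1,n+1\} \tag{3.3}$$

*and $R:=(4d)^{\nu+3}$. Then there are $c,\delta>0$ such that*

$$\|g\|\ge cf(x)^{1-1/R}\quad\text{for all }x\in B(x^*,\delta)\text{ and }g\in\mathcal G(x). \tag{3.4}$$

**Proof** Let $x\in B(x^*,1)$ with $f(x)>0$. Write $g=\sum A_i^Te_i$, where $e_i=A_ix-y_i$ and $y_i\in P_{D_i}(A_ix)$. The vectors

$$\omega_i:=\big(\tfrac12\|e_i\|^2,\ A_i^Te_i\big)\in\mathbb R^{n+1}$$

add up to $(f(x),g)$. Those with $i>t$ lie in $\mathbb R\times\operatorname{ran}A^T$. Apply Lemma 2.7 separately to the indices $i\le t$ and $i>t$. We obtain an index set $\mathcal I$ and numbers $\lambda_i\in[0,t+r]$ with

$$\sum_{i\in\mathcal I}\lambda_i\omega_i=(f(x),g),$$

such that the point $z:=(x,(\lambda_i,y_i)_{i\in\mathcal I})$ has at most $\nu$ coordinates.

Let $\mathcal P_i$ describe $D_i$ as in Definition 2.1. In the variable $z'=(x',(\lambda_i',y_i')_{i\in\mathcal I})$ define

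$$H(z'):=\frac12\sum_{i\in\mathcal I}\lambda_i'\|A_ix'-y_i'\|^2,\qquad
F(z'):=\sum_{i\in\mathcal I}\ \sum_{p\in\mathcal P_i,\ p(y_i)=0}p(y_i')^2 .$$

Both polynomials have degree at most $2d$, and $F(z)=0$. If $F(z')=0$ and $z'$ is close to $z$, then every $p\in\mathcal P_i$ has the same sign at $y_i'$ as at $y_i$. Hence $y_i'\in D_i$, and since $y_i$ is a nearest point,

$$\langle e_i,y_i'-y_i\rangle\le\tfrac12\|y_i'-y_i\|^2.$$

Thus $v:=(0,(0,\lambda_ie_i)_{i\in\mathcal I})$ is a proximal normal to $F^{-1}(0)$ at $z$. Moreover,

$$H(z)=f(x),\qquad\nabla H(z)+v=\big(g,\ (\tfrac12\|e_i\|^2,0)_{i\in\mathcal I}\big).$$

As $x$ and the $y_i$ vary, only finitely many pairs $(H,F)$ occur, and $z$ stays bounded. Lemma 3.2 therefore gives a single $c_0>0$ such that

$$\|g\|+f(x)\ge c_0f(x)^{1-1/R}$$

whenever $f(x)$ is small. For $x$ close to $x^*$, the term $f(x)$ is at most half of the right-hand side, and (3.4) follows. □

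We now recall the method of [4].

**Inexact Averaged Projection Algorithm:** Choose $\beta>0$, $\alpha<1$ and $M\ge0$ with

$$a:=\frac{1-\alpha}{\beta}-\frac{t+r\|A\|^2}{2}>0. \tag{3.5}$$

From $x^0\in\mathbb R^n$, generate

$$x^{k+1}=x^k-\beta g^k+\epsilon^k,\qquad g^k\in\mathcal G(x^k), \tag{3.6}$$

where, with $\Delta^k:=x^{k+1}-x^k$, the errors obey

$$\langle\epsilon^k,\Delta^k\rangle\le\alpha\|\Delta^k\|^2,\qquad\|\epsilon^k\|\le M\|\Delta^k\|.$$

**Remark 3.4** The further restrictions $\alpha<1/2$ and $\beta<1/(t+r)$ made in [4] are not needed here. The exact method, $\epsilon^k=0$, is included when $\alpha\ge0$.

Put $b:=(1+M)/\beta$. Using the nearest points chosen at step $k$ to bound the distances at step $k+1$, we get

$$f(x^{k+1})\le f(x^k)+\langle g^k,\Delta^k\rangle+\frac{t+r\|A\|^2}2\|\Delta^k\|^2.$$

Since $\beta g^k=\epsilon^k-\Delta^k$, it follows that

$$f(x^{k+1})+a\|\Delta^k\|^2\le f(x^k),\qquad\|g^k\|\le b\|\Delta^k\|. \tag{3.7}$$

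The passage from (3.4) and (3.7) to a rate is the standard KL argument [3, 7].

**Lemma 3.5** *Suppose that (3.4) holds at $x^*\in S$ with some $R>2$. Then every sequence (3.6) starting sufficiently close to $x^*$ converges to a point $x^\infty\in S$, and*

$$\sum_{j\ge k}\|\Delta^j\|\le\frac{Rb}{ac}f(x^k)^{1/R}=O(k^{-1/(R-2)}). \tag{3.8}$$

**Proof** Write $f_k:=f(x^k)$. If $f_k=0$, the sequence is constant from then on. If $f_k>0$ and $x^k\in B(x^*,\delta)$, then concavity, (3.7) and (3.4) give

$$f_k^{1/R}-f_{k+1}^{1/R}\ge\frac{a}{Rb}f_k^{1/R-1}\|g^k\|\|\Delta^k\|\ge\frac{ac}{Rb}\|\Delta^k\|.$$

Assume that $\|x^0-x^*\|+\frac{Rb}{ac}f_0^{1/R}<\delta$. By induction the sequence stays in $B(x^*,\delta)$, and summation proves the inequality in (3.8). With $\theta:=1-2/R$, as long as $f_{k+1}>0$ we also have

$$f_{k+1}^{-\theta}-f_k^{-\theta}\ge\theta f_k^{-1-\theta}(f_k-f_{k+1})\ge\theta ac^2/b^2.$$

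Hence $f_k=O(k^{-1/\theta})$, which gives the remaining assertions. □

Lemmas 3.3 and 3.5 prove the first main result.

**Theorem 3.6** *Suppose that the sets in (1.1) are closed and have degree at most $d$, and let $x^*\in S$. Every sequence (3.6) starting sufficiently close to $x^*$ has finite length and converges to some $x^\infty\in S$, with*

$$\|x^k-x^\infty\|=O(k^{-1/R}),\qquad R=(4d)^{\nu+3},$$

*where $\nu$ is given by (3.3). In particular, $R$ is bounded in terms of $m$, $n$ and $d$ alone.*

A much smaller exponent is available when each set is well described. The following hypothesis concerns the sets one at a time and does not restrict how they meet. It holds, for example, under the Mangasarian-Fromovitz condition for each set, after equalities are rewritten as pairs of inequalities.

**Theorem 3.7** *Let $x^*\in S$, and let each $D_i=\{y:p(y)\le0,\ p\in\mathcal P_i\}$ be basic of degree at most $d$. Suppose that, for some $\kappa>0$ and every $i$,*

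$$\operatorname{dist}(y,D_i)\le\kappa\sum_{p\in\mathcal P_i}\max\{p(y),0\}\quad\text{for all }y\text{ near }A_ix^*. \tag{3.9}$$

*Then the conclusion of Theorem 3.6 holds with $R=(3d)^{2n+1}$, for all $t$, $r$ and $m$.*

**Proof** Let $x$ be close to $x^*$ with $\rho:=\rho(x)>0$, and let $g,y_i,e_i$ be as in the proof of Lemma 3.3. If $e_i\ne0$, then $e_i/\|e_i\|$ is a Fréchet subgradient of $\operatorname{dist}(\cdot,D_i)$ at $y_i$ [19, Example 8.53]. Both sides of (3.9) vanish at $y_i$, so it is also a Fréchet subgradient of the right-hand side. Hence

$$e_i=\sum_{p\in\mathcal P_i,\ p(y_i)=0}\mu_{ip}\nabla p(y_i),\qquad0\le\mu_{ip}\le\kappa\rho .$$

This also holds, with zero multipliers, when $e_i=0$.

For the pairs $(i,p)$ with $p(y_i)=0$, put $\phi_{ip}:=p\circ A_i$. These polynomials vanish at $x^*$ if $x$ is close enough to $x^*$. Taylor's formula gives

$$\phi_{ip}(x)=\langle\nabla p(y_i),e_i\rangle+O(\rho^2),\qquad\nabla\phi_{ip}(x)=A_i^T\nabla p(y_i)+O(\rho),$$

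with constants independent of $x$. Therefore $\phi_{ip}(x)=O(\rho)$ and

$$\sum_{i,p}\frac{\mu_{ip}}\rho\big(\phi_{ip}(x),\nabla\phi_{ip}(x)\big)=\Big(\rho+O(\rho^2),\ \frac g\rho+O(\rho)\Big).$$

By Lemma 2.7, the sum can be rewritten with at most $n+1$ terms and uniformly bounded coefficients $\lambda_{ip}$. Using these terms, define $H(x',\lambda'):=\sum\lambda'_{ip}\phi_{ip}(x')$. This polynomial has degree at most $d+1$ in at most $2n+1$ variables, it vanishes when $x'=x^*$, and

$$H(x,\lambda)=\rho+O(\rho^2),\qquad\|\nabla H(x,\lambda)\|\le\|g\|/\rho+O(\rho).$$

Only finitely many polynomials $H$ occur. Lemma 2.5 and compactness in $\lambda$ give

$$\|g\|/\rho+O(\rho)\ge c\rho^{1-1/R_0},\qquad R_0:=(d+1)(3d)^{2n}.$$

Thus (3.4) holds with $R=2R_0\le(3d)^{2n+1}$, and Lemma 3.5 applies. □

## 4. Lower bounds on the rate exponent for MSFP (1.1)

Fix integers $q,h\ge1$ and a number $\gamma\in(0,1]$, and put $\ell:=d^h$. We write points of $\mathbb R^{q+h+4}$ as $w=(\xi,\eta)$, where

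$$\xi=(\xi_0,\dots,\xi_q),\qquad\eta=(y,v,z_0,\dots,z_h),$$

and we abbreviate $s:=\xi_0$ and $u:=\xi_q$. Let $K:=[-1,1]^{q+1}$. For $1\le i\le q$ define

$$\Psi_i(\xi):=\Big(u(\xi_i-\xi_{i-1}^{\ell}),\ \ \gamma^2u^2,\ \ \gamma^2u^2\xi_{i-1},\ \ \gamma^2u^2\xi_{i-1}^{d},\ \dots,\ \gamma^2u^2\xi_{i-1}^{d^h}\Big),$$

$$\Gamma_i:=\{(\xi,\Psi_i(\xi)):\xi\in K\},\qquad\Gamma_0:=\{w:y=v=0\}.$$

The first component of $\Psi_i$ will enforce $\xi_i\approx\xi_{i-1}^\ell$. The other components record the intermediate powers, so that $\Gamma_i$ has a description of low degree. Near the origin each $\Gamma_i$ is an analytic manifold. Let $\Lambda\ge1$ bound the first and second derivatives of all $\Psi_i$ on $K$, uniformly in $\gamma\in(0,1]$.

**Lemma 4.1** *For $1\le i\le q$, the set $\Gamma_i$ is prox-regular and basic of degree at most $d$. If $w_i=(\xi^i,\Psi_i(\xi^i))\in P_{\Gamma_i}(w)$ and $\xi'\in K$, then*

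$$\big\langle w-w_i,\ (\xi',\Psi_i(\xi'))-w_i\big\rangle\le\frac\Lambda2\|w-w_i\|\,\|\xi'-\xi^i\|^2. \tag{4.1}$$

**Proof** Consider the system

$$\begin{gathered}
\xi\in K,\qquad v=\gamma^2u^2,\qquad z_0=v\xi_{i-1},\qquad v^{d-1}z_j=z_{j-1}^d\quad(1\le j\le h),\\
\gamma^2uy=v\xi_i-z_h,\qquad y^2\le4u^2.
\end{gathered}$$

It has degree at most $d$ and holds on $\Gamma_i$. Conversely, if $u\ne0$, the equations give $z_j=v\xi_{i-1}^{d^j}$ and then $\eta=\Psi_i(\xi)$. If $u=0$, the system gives $\eta=0=\Psi_i(\xi)$. So it describes $\Gamma_i$.

Since $K$ is convex, first-order optimality of $\xi^i$ yields

$$\big\langle w-w_i,\ \big(\xi'-\xi^i,\ \Psi_i'(\xi^i)(\xi'-\xi^i)\big)\big\rangle\le0,$$

and (4.1) follows from Taylor's formula. If $w_i$ and $\tilde w_i$ are two nearest points to $w$, adding the two corresponding inequalities gives

$$\|w_i-\tilde w_i\|^2\le\Lambda\operatorname{dist}(w,\Gamma_i)\|w_i-\tilde w_i\|^2.$$

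Hence the nearest point is unique when $\operatorname{dist}(w,\Gamma_i)<1/\Lambda$. □

These sets give the second main result.

**Theorem 4.2** *Let $q,h\ge1$, and assume one of the following:*

*(a) $t\ge q$, $n\ge q+h+4$ and $m\ge2$;*

*(b) $r\ge q$, $m\ge q+h+4$ and $n\ge q+1$.*

*Fix $\alpha,\beta,M$ satisfying (3.5) for $\|A\|=1$. Then there is a problem (1.1) with $\|A\|=1$ and $0\in S$, whose sets are prox-regular and basic of degree at most $d$, and there is an open set $U$ with $0\in\overline U$, such that every sequence (3.6) starting in $U$ converges to some $x^\infty\in S$ and*

$$\liminf_{k\to\infty}\ k^{1/(2d^{qh}-1)}\,\|x^k-x^\infty\|>0 .$$

**Proof** *Step 1: the instance.* In case (a), let $\pi x=(\xi,\eta)$ consist of the first $q+h+4$ coordinates of $x$. Take $C_i:=\pi^{-1}(\Gamma_i)$ for $i\le q$, $Ax:=(y,v,0,\dots,0)$ and $Q_1:=\{0\}$.

In case (b), let $\xi$ consist of the first $q+1$ coordinates of $x$, and put $\pi x:=(\xi,0)\in\mathbb R^{q+h+4}$. Take $Ax:=(\pi x,0)$ and $Q_j:=\Gamma_j\times\mathbb R^{m-q-h-4}$ for $j\le q$.

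All remaining sets are whole spaces. In both cases $0\in S$. With $w=\pi x$, every $g\in\mathcal G(x)$ comes from points $w_i\in P_{\Gamma_i}(w)$ such that

$$\rho(x)^2=\sum_{i=0}^q\|w-w_i\|^2,\qquad g=\pi^T\sum_{i=0}^q(w-w_i). \tag{4.2}$$

Below, $c_1,c_2,c_3$ are positive constants depending only on $d,q,h$. We fix $\gamma\in(0,1]$ so small that

$$c_2\gamma\le\min\Big\{\frac12,\frac a{4b}\Big\},\qquad c_3\gamma\le\frac12,\qquad\gamma\le\sqrt{a/2},\qquad\gamma\sqrt{q(h+2)}<1. \tag{4.3}$$

*Step 2: a thin region.* For $\xi\in K$ we have $\|\eta-\Psi_i(\xi)\|\le(1+\Lambda)\operatorname{dist}(w,\Gamma_i)$. We also have $|y|,|v|\le\rho$, where $\rho=\rho(x)$. It follows that

$$|u|\,|\xi_i-\xi_{i-1}^\ell|\le c_1\rho\quad(1\le i\le q),\qquad\gamma^2u^2\le c_1\rho,\qquad\|\eta\|\le c_1\rho. \tag{4.4}$$

Define

$$\mathcal W:=\{x:\ \xi\in K,\ u>0,\ \rho(x)\le\gamma u^2\}.$$

For $x\in\mathcal W$ put $\xi':=(s,s^\ell,\dots,s^{\ell^q})\in K$ and $w':=(\xi',0)$. By (4.4),

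$$|\xi_i-\xi_i'|\le c_1\rho/u+\ell\,|\xi_{i-1}-\xi'_{i-1}|.$$

Induction on $i$, together with the bound on $\|\eta\|$ and (4.3), gives

$$\|w-w'\|\le\frac{c_2\rho}u\le\frac u2,\qquad\text{and hence}\qquad\frac u2\le s^{\ell^q}\le\frac{3u}2. \tag{4.5}$$

The first component of $\Psi_i(\xi')$ vanishes, so

$$\|\Psi_i(\xi')\|\le\sqrt{h+2}\,\gamma^2s^{2\ell^q}. \tag{4.6}$$

For small $s>0$, the point $(s,s^\ell,\dots,s^{\ell^q},0,\dots,0)\in\mathbb R^n$ therefore has $\rho\le\sqrt{q(h+2)}\,\gamma^2u^2<\gamma u^2$. Thus the interior of $\mathcal W$ accumulates at $0$.

*Step 3: a gradient estimate.* Let $x\in\mathcal W$ with $\rho\ge\gamma u^2/4$. For $1\le i\le q$, write $w_i=(\xi^i,\Psi_i(\xi^i))$. From (4.5) and (4.6),

$$\|\xi'-\xi^i\|^2\le(c_2+1)^2\frac{\rho^2}{u^2}\le(c_2+1)^2\gamma\rho,\qquad\|\Psi_i(\xi')\|\le9\sqrt{h+2}\,\gamma\rho .$$

By (4.1),

$$\langle w-w_i,w-w'\rangle\ge\|w-w_i\|^2-\rho\Big(\frac\Lambda2\|\xi'-\xi^i\|^2+\|\Psi_i(\xi')\|\Big).$$

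Since $\Gamma_0$ is a subspace containing $w'$, we also have $\langle w-w_0,w-w'\rangle=\|w-w_0\|^2$. We sum over $i$ and use (4.2), noting that $\pi\pi^T(w-w')=w-w'$. This gives

$$\|g\|\,\|w-w'\|\ge(1-c_3\gamma)\rho^2\ge\rho^2/2.$$

By (4.5), $\rho\le\gamma u^2$ and (4.3), we conclude that

$$\|g\|\ge\frac{\rho u}{2c_2}\ge\frac{\rho^2}{2c_2\gamma u}\ge\frac{2b}{a}\cdot\frac{\rho^2}u. \tag{4.7}$$

*Step 4: the iterates stay in $\mathcal W$.* By Lemmas 3.3 and 3.5, there is $\delta>0$ such that every sequence starting in $B(0,\delta)$ stays in $B(0,1)$ and converges to a solution. Put $U:=B(0,\delta)\cap\operatorname{int}\mathcal W$ and let $x^0\in U$. Denote by $s_k,u_k,\rho_k$ the values of $s,u,\rho$ at $x^k$.

Suppose that $x^k\in\mathcal W$. By (3.7) and (4.3),

$$\|\Delta^k\|\le\frac{\rho_k}{\sqrt{2a}}\le\frac{u_k^2}2\le\frac{u_k}2. \tag{4.8}$$

So $u_{k+1}\ge u_k-\|\Delta^k\|\ge u_k/2>0$. If $\rho_k\le\gamma u_k^2/4$, then $\rho_{k+1}\le\rho_k\le\gamma u_{k+1}^2$. Otherwise (3.7), (4.7) and Bernoulli's inequality give

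$$\rho_{k+1}^2\le\rho_k^2-\frac{2a}b\|g^k\|\|\Delta^k\|\le\rho_k^2\Big(1-\frac{4\|\Delta^k\|}{u_k}\Big)\le\gamma^2u_k^4\Big(1-\frac{\|\Delta^k\|}{u_k}\Big)^4\le\gamma^2u_{k+1}^4 .$$

In both cases $x^{k+1}\in\mathcal W$.

*Step 5: the rate.* Since $\rho_k\to0$, (4.4) gives $u_k\to0$. By (4.5), $s_k\ne0$ and $s_k\to0$, so $\|x^k-x^\infty\|\ge|s_k|$. Put $R:=2\ell^q-1=2d^{qh}-1$. From (4.8) and (4.5),

$$|s_{k+1}|\ge|s_k|-u_k^2/2\ge|s_k|\big(1-2|s_k|^{R}\big).$$

For large $k$ this implies $|s_{k+1}|^{-R}\le|s_k|^{-R}+4R$. Hence $|s_k|^{-R}=O(k)$, as required. □

Define $R^*=R^*(n,m,t,r,d)$ as the infimum of all $R>0$ with the following property. For every problem (1.1) with prox-regular sets of degree at most $d$, every $x^*\in S$ and all parameters satisfying (3.5), each sequence (3.6) starting sufficiently close to $x^*$ converges with $\|x^k-x^\infty\|=O(k^{-1/R})$.

**Corollary 4.3** *If $d\ge2$ and $m,n\ge10$, then $d^{N/32}\le R^*\le d^{8N}$, with $N$ as in (1.2).*

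**Proof** Since $m,n\ge10$, (3.3) gives $\nu+3\le1.3n+1.21N\le2.51N$. As $4d\le d^3$, Theorem 3.6 yields the upper bound.

For the lower bound, apply Theorem 4.2 to the exact method. In case (a), take

$$q=\min\{t,\lfloor(n-4)/2\rfloor\},\qquad h=n-4-q,$$

so that $qh\ge n\min\{t,n\}/16$. In case (b), take

$$q=\min\{r,n-1,\lfloor(m-4)/2\rfloor\},\qquad h=m-4-q,$$

so that $qh\ge m\min\{r,m,n\}/16$. One of these products is at least $N/32$, and $R^*\ge2d^{qh}-1\ge d^{qh}$. □

**Remark 4.4** In Theorem 4.2, (4.4) shows that $S$ coincides near the origin with the subspace $\{u=0,\ \eta=0\}$, and that $\operatorname{dist}(x,S)=O(\rho(x)^{1/2})$ there. This error bound has the same exponent for all $d,q,h$, and with (3.8) it gives $\operatorname{dist}(x^k,S)=O(k^{-1/4})$. The slow quantity is the distance to the limit: the iterates drift alongside the solution set. In particular, $R$ cannot be bounded in terms of the error bound exponent.

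**Remark 4.5** For $m=2$, $r=1$ and $t\le n-5$, Theorems 3.6 and 4.2 give

$$d^{\,t(n-t-4)}\le R^*\le(4d)^{(t+1)(n+1)+5}.$$

Hence $\log R^*\sim tn\log d$ when $d,t\to\infty$ and $t/n\to0$. We have not determined the leading constant when $t$ is comparable to $n$ or larger.

Consistency entered Lemma 3.3 because the derivatives of $H$ with respect to the weights had to be small. The last result shows that this assumption cannot be dropped, even for $n=1$ and $m=d=2$.

**Proposition 4.6** *Let $C_1=\mathbb R$ and $Ax=(x,0)$. For each integer $q\ge1$ there are circles $Q_1,\dots,Q_r\subset\mathbb R^2$, with $r\le2q+2$, such that $0$ is a strict local minimizer of $f$ and the exact method, started at any sufficiently small $x^0\ne0$, satisfies $|x^k|\sim Ck^{-1/(2q)}$ for some $C>0$.*

**Proof** Put $\psi(s):=(1+s^2)^{-3/2}$ and $\chi(s):=(\psi(s),\psi''(s),\dots,\psi^{(2q)}(s))\in\mathbb R^{q+1}$. We claim that $(1,0,\dots,0)$ is interior to the convex cone generated by $\chi(\mathbb R)$.

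If not, there is a nonzero $\lambda=(\lambda_0,\dots,\lambda_q)$ with $\lambda_0\le0$ and $\langle\lambda,\chi(s)\rangle\ge0$ for all $s$. The integral of $\langle\lambda,\chi\rangle$ over $\mathbb R$ is $2\lambda_0$, so $\langle\lambda,\chi\rangle\equiv0$. This is impossible, because $\psi^{(2j)}(s)$ is asymptotic to a nonzero multiple of $s^{-3-2j}$ as $s\to\infty$.

The cone thus contains $(1,0,\dots,0,-\delta)$ for some $\delta>0$. By Lemma 2.7 and rescaling, there are $J\le q+1$, points $s_j\in\mathbb R$ and numbers $\varrho_j>0$ with

$$\sum_{j=1}^J\varrho_j\chi(s_j)=J(1,0,\dots,0,-\delta).$$

Take the $2J$ circles with centers $(\pm s_j,1)$ and radii $\varrho_j$. Then $f$ is even and analytic, and

$$f''(x)=2J-\sum_{j=1}^J\varrho_j\big(\psi(x-s_j)+\psi(x+s_j)\big)=\frac{2J\delta}{(2q)!}x^{2q}+O(x^{2q+2}).$$

So $0$ is a strict local minimizer, and the iteration reads $x^{k+1}=x^k-c(x^k)^{2q+1}+O(|x^k|^{2q+3})$ with $c>0$. For small $x^0\ne0$, the numbers $|x^k|$ decrease to $0$ and $|x^{k+1}|^{-2q}-|x^k|^{-2q}\to2qc$. The assertion follows. □
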